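\documentclass[a4paper]{article}

\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{assum}{Assumption}
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lem}{Lemma}

\title{The Nash equilibrium and its epidemic peak in the SIR model under individual budget constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask whether minimizing the peak of an SIR epidemic under an $L^1$ budget requires a planner. Each member of a continuum population has a personal budget of self-protection, and spends it to minimize their own probability of infection. For every distribution of finite budgets, we prove that Nash equilibria exist and all have the same epidemic curve. With equal budgets, the equilibrium peak is exactly the smallest one that a common control can achieve. We also find the distribution that minimizes the equilibrium peak for a given mean budget, when this budget is too small to stop the growth at once. It is unequal, and the gain over equal budgets is less than that of doubling them.
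\end{abstract}

\section{Introduction}

The peak of an epidemic determines the pressure on hospitals, and the measures that lower it can be sustained only for a limited time. For the SIR model, Morris et al.~\cite{Morris} minimized the peak when the duration of the intervention is fixed. Molina and Rapaport \cite{MR} bounded instead the integral of the control by a budget $Q$. Their optimal ``NSN'' (null-singular-null) strategy lets the prevalence grow to a certain level and holds it there until herd immunity. It divides the uncontrolled peak by $1+\gamma Q$, where $\gamma$ is the recovery rate, as long as the result exceeds the initial prevalence. A plateau is also optimal when the peak is prescribed and the effort is minimized \cite{Miclo,Avram}, but not when the criterion is the final size \cite{BL}.

In all these works a planner decides when the budget is spent. We ask what happens if every individual receives $Q$ days of protection and uses them selfishly. We also ask what happens if the days are shared unequally, and which sharing is best.

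Selfish distancing has been much studied as a game in which effort has a running cost \cite{Reluga,Elie,Schnyder}. The closest results to ours are those of Toxvaerd \cite{Toxvaerd} and Rachel \cite{Rachel}, in which the indifference of individuals between exposure and protection produces a phase of constant or nearly constant prevalence. In these games the equilibrium generally differs from the planner's solution, and its uniqueness is a delicate matter. Uniqueness is left open in \cite{Elie}. It is obtained for identical players in particular models, such as \cite{MSZ} and the SI game of \cite{Olson}, and it fails when activities are complementary \cite{MSZ}. We know of no earlier study of the game with individual budgets.

We consider protection that lowers only the susceptibility of its user, and obtain three results.
\begin{enumerate}
\item For an arbitrary distribution of finite budgets, there is exactly one equilibrium epidemic curve (Proposition \ref{propmain}). No smallness or regularity condition is needed.
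\item With equal budgets, the equilibrium peak is the optimal value of \cite{MR}, although no player cares about the peak (Corollary \ref{coroequal}).
\item For a mean budget $\bar Q$ below an explicit bound, the equilibrium peak is smallest when part of the population gets nothing and the other budgets are uniformly distributed. The uncontrolled peak is then divided by a factor between $1+\gamma\bar Q$ and $1+2\gamma\bar Q$ (Proposition \ref{propbest}).
\end{enumerate}
The main difficulty is uniqueness. We describe the epidemic from its peak outwards, which leaves the height of the peak as the only unknown. We then show that the equation for this height is monotone, by means of a quadratic form that increases along the linearized dynamics.

Section \ref{secdef} states the game. Section \ref{secreduced} reduces it to a problem with one parameter, which is solved in Section \ref{secunique}. Section \ref{secbest} compares the distributions of the budget, and Section \ref{secdiscussion} gives numerical values and comments.

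\section{Definitions and problem statement}
\label{secdef}

Individuals are labelled by $v\in(0,1)$ in such a way that their budget $Q(v)\in[0,+\infty)$ is nondecreasing. We write $F(q):=|\{v:\,Q(v)\le q\}|$. A {\em profile} is a measurable function $u(v,t)\in[0,1]$ with $\int_0^\infty u(v,t)\,dt\le Q(v)$. The probability $s(v,t)$ that $v$ is susceptible and the prevalence $I(t)$ satisfy
\begin{equation}
\label{model}
\left\{\begin{array}{ll}
\partial_t s=-\beta(1-u)sI, & s(v,0)=S_0,\\[1mm]
\dot I=\beta I\int_0^1(1-u)s\,dv-\gamma I,\quad & I(0)=I_0.
\end{array}\right.
\end{equation}
We set $S:=\int_0^1s\,dv$. When $u$ does not depend on $v$, this is the model of \cite{MR}.

\begin{assum}
\label{assum}
One has $I_0>0$ and $S_0>S_h:=\gamma/\beta$.
\end{assum}

This assumption is in force throughout. Individual $v$ escapes infection with probability $S_0\exp(-\beta\int_0^\infty(1-u)I\,dt)$ and has no influence on $I$, which leads to the following definition.

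\begin{defi}
A profile is an {\em equilibrium} if, for almost every $v$, the function $u(v,\cdot)$ maximizes $\int_0^\infty\tilde uI\,dt$ among all $\tilde u$ with values in $[0,1]$ and $\int_0^\infty\tilde u\,dt\le Q(v)$. Here $I$ is the solution of \eqref{model} for that profile.
\end{defi}

Let
\[
h(A):=\int_0^1(A-1/v)_+\,dv=\begin{cases}A-1-\log A,&A\ge1,\\0,&A\le 1.\end{cases}
\]
The uncontrolled peak is $I_h:=I_0+S_hh(S_0/S_h)$. For $M\in[I_0,I_h]$, the uncontrolled epidemic first reaches $I=M$ when $S$ equals the number $\bar S(M)\in[S_h,S_0]$ given by
\[
S_h\,h(\bar S(M)/S_h)=I_h-M .
\]
The {\em NSN curve of level $M$} is uncontrolled until then, stays at $I=M$ until $S=S_h$, and is uncontrolled afterwards. By \cite[Proposition 2]{MR}, the smallest peak attainable by a common control of budget $Q$ is
\begin{equation}
\label{MRvalue}
\max\left(I_0,\ \frac{I_h}{1+\gamma Q}\right),
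\end{equation}
and it is attained by an NSN curve.

In Sections \ref{secreduced} and \ref{secunique}, and in all proofs, we divide $s$ and $I$ by $S_h$ and multiply times and budgets by $\gamma$. Then $\beta=\gamma=1$, $S_0>1$, $I_h=I_0+h(S_0)$ and
\begin{equation}
\label{conserv}
I(t)+S(t)+\int_0^tI=I_0+S_0 .
\end{equation}
Thus $I$ is positive, Lipschitz and integrable, and tends to zero. One also has $S(\infty)\le1$, as is seen by dividing the inequality $\log(I(t)/I_0)\ge\int_0^1s(v,\infty)(t-Q(v))_+dv-t$ by $t$ and letting $t\to\infty$.

\section{Threshold strategies and the reduced problem}
\label{secreduced}

Let $\theta(q)$, $q\ge0$, be the decreasing rearrangement of $I$. It is continuous and positive. By the bathtub principle \cite[Theorem 1.14]{LL}, $u(v,\cdot)$ is a best response exactly when it spends the whole budget and, almost everywhere, equals $1$ on $\{I>\theta(Q(v))\}$ and $0$ on $\{I<\theta(Q(v))\}$. The exposure that $v$ avoids is then $\int_0^{Q(v)}\theta$.

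\begin{lem}
\label{lemshape}
At an equilibrium, $I$ is strictly increasing until it first reaches its maximum, and nonincreasing afterwards.
\end{lem}

\begin{proof}
Let $\Sigma(t,\lambda)$ be the susceptible mass at time $t$ of the individuals whose threshold exceeds $\lambda$. It is nonincreasing in $t$. Outside a null set of times,
\[
\Sigma(t,I(t))\le 1+\dot I(t)/I(t)\le\Sigma(t,\lambda)\quad\text{for all }\lambda<I(t).
\]
If $\dot I(t_1)\le0$ at such a time, then $\Sigma(t,I(t_1))\le1$ for $t\ge t_1$. Hence $\dot I\le0$ at almost every later time where $I>I(t_1)$, so that $I$ never exceeds $I(t_1)$ after $t_1$. Both assertions follow.
\end{proof}

We shall rebuild the epidemic from the avoided exposures. Given $M>0$ and a nondecreasing function $p:(0,1)\to[0,\infty)$, define for $x\ge0$
\begin{gather*}
\Phi(x):=|\{v:\,p(v)\le x\}|,\qquad B(x):=\int_0^1\big(1-e^{p(v)-x}\big)_+dv,\\
Y(x):=\min\Big(S_0,\ \inf_{x'>x}\frac{x'}{B(x')}\Big),\qquad K(x):=\Big(\inf_{x'\ge x}\big(x'-S_0B(x')\big)\Big)_+,\\
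\Theta(x):=M-K(x)-\int_0^x(\Phi-1/Y)_+\,dY,
\end{gather*}
and set
\[
\pi(v):=\big(Y(p(v))-1/v\big)_+,\qquad J:=M+\int_0^1\pi(v)\,dv .
\]
To interpret these functions, consider the window of highest prevalence over which $\int I\,dt=x$. An unprotected individual will enter it susceptible with probability $Y(x)$. The prevalence will be $\Theta(x)+K(x)$ at its beginning and $\Theta(x)$ at its end. The infima account for intervals of constant prevalence, much like the ironing of auction theory \cite{Myerson}.

A {\em flat} is a maximal interval $[x_1,x_2]$, $x_1<x_2$, on which $(Y,K)$ is constant. A point is {\em regular} if it lies in none of the open intervals $(x_1,x_2)$.

\begin{lem}
\label{lemY}
\begin{enumerate}[(i)]
\item The functions $\log Y$, $K$ and $-\Theta$ are nondecreasing and $1$-Lipschitz. Moreover $K(0)=0$, $K(\infty)=\infty$, and the flats are the intervals of constancy of $\Theta$.
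\item One has $YB+K\le x$, with equality at regular points. For $x>0$, $(Y(x),K(x))$ is the only pair $(y,k)\in(0,S_0]\times[0,\infty)$ such that
\begin{equation}
\label{charact}
(S_0-y)k=0,\qquad\min_{x'\ge x}\big(x'-yB(x')-k\big)=0 .
\end{equation}
\item At a regular point $x>0$ with $Y(x)<S_0$, the numbers $a:=\Phi Y-1$, $D:=(\Phi-B)Y$ and $c:=1-D$ satisfy
\begin{equation}
\label{ac}
a>0,\qquad 0\le c<1,\qquad a+c=x,\qquad (c-aD)\,x\le\tfrac32\,ac^2 .
\end{equation}
At almost every such point, $Y'/Y=c/x$ and $\Theta'=-ac/x$.
\item For every $x\ge0$,
\begin{gather}
\label{inner}
\Theta(x)+K(x)+h(\Phi(x)Y(x))=M+\int_{p(v)\le x}\pi(v)\,dv,\\
\label{outer}
\Theta(x)+K(x)+\int_0^1Y(\max(x,p(v)))\,dv+\log\frac{S_0}{Y(x)}=I_0+S_0+J-I_h .
\end{gather}
Identity \eqref{inner} also holds with $\Phi(x-)$ and $p(v)<x$.
\end{enumerate}
\end{lem}

\begin{proof}
The right derivative of $B$ is $\Phi-B$, and $B\le\Phi\,(1-e^{-x})$. Hence $\log(x/B)$, where it is finite, and $x-S_0B$ have derivatives at most $1$. This gives the statements of (i) on $Y$ and $K$.

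By definition, $K>0$ implies $Y=S_0$, and $YB+K\le x$. Where the inequality is strict, $(Y,K)$ is locally constant. Thus \eqref{charact} holds, the minimum being reached at the first regular point $x'\ge x$. The pairs with $(S_0-y)k=0$ are totally ordered, and replacing a solution of \eqref{charact} by a larger pair makes the minimum negative. This proves (ii).

In (iii) one has $YB=x$. This gives $a+c=x$, $1+a\ge x/(1-e^{-x})>1$ and $D\ge(1+a)e^{-x}>0$. The right derivative of $\log(x/B)$ is $c/x$, and it is nonnegative because $x$ realizes the infimum. The formulas for $Y'$ and $\Theta'$ follow, and they complete the proof of (i). The lower bound on $D$ reads
\[
a-\log(1+a)\ge-c-\log(1-c)=\sum_{j\ge2}c^j/j .
\]
For $a_0:=2c/(2-c)$ one has $\log(1+a_0)\ge c$, so that $a_0-\log(1+a_0)\le\sum_{j\ge2}c^j/2^{j-1}$. Therefore $a\ge a_0$, that is $a-c\ge ac/2$. Consequently
\[
c-aD\le c-cD=c^2\quad\text{and}\quad c-aD=ac-(a-c)\le ac/2 .
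\]
Multiplying these by $a$ and $c$ respectively and adding gives the last inequality of \eqref{ac}.

Since $p$ is nondecreasing, Fubini's theorem gives
\begin{equation}
\label{fubini}
\int_0^x(\Phi-1/Y)_+dY=\int_0^1\big[(Y(x)-1/v)_+-\pi(v)\big]_+dv,
\end{equation}
which yields both forms of \eqref{inner}. In particular $\Theta+K$ tends to $J-h(S_0)$ at infinity. By (iii), $\Phi>1/Y$ almost everywhere for $dY$. Hence $\Theta(x)+K(x)=J-h(S_0)+\int_x^\infty(\Phi-1/Y)\,dY$, which is \eqref{outer}.
\end{proof}

\begin{defi}
A {\em reduced solution of height $M$} is a nondecreasing function $w$ on $[0,\infty)$ such that
\[
\frac{dw}{dq}=\Theta(w),\qquad w(0)=0,
\]
where $\Theta$ is built from $M$ and $p=w\circ Q$. We denote by $\theta,y,k,b$ the compositions of $\Theta,Y,K,B$ with $w$.
\end{defi}

By Lemma \ref{lemY}, $\theta$ is nonincreasing, $Me^{-q}\le\theta(q)\le M$, and $w(\infty)$ is the first zero of $\Theta$. Note also that $\Phi(w(q))=F(q)$. The next result shows that the two uses of the letter $\theta$ agree.

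\begin{prop}
\label{propreduction}
If $I$ is the prevalence of an equilibrium, then the primitive $w$ of its decreasing rearrangement is a reduced solution of height $\max I$ with $J=I_h$, and $w$ determines $I$. Conversely, every reduced solution with $J=I_h$ comes from an equilibrium.
\end{prop}

\begin{proof}
Consider an equilibrium with rearrangement $\theta$, and let $M=\theta(0)$ and $p=w\circ Q$. Let $\tau(q)$ be the first time at which $I\ge\theta(q)$. By Lemma \ref{lemshape}, $\tau$ is continuous. The window $[\tau(q),\tau(q)+q]$ contains $\{I>\theta(q)\}$, is contained in $\{I\ge\theta(q)\}$, and ends with $I=\theta(q)$. Define the nondecreasing functions
\[
\hat y(q):=S_0\exp\Big(-\int_0^{\tau(q)}I\Big),\qquad\hat k(q):=I(\tau(q))-\theta(q)=(I_0-\theta(q))_+ .
\]
The threshold rule gives $s(v,\tau(q))=\hat y(\max(q,Q(v)))$.

By \eqref{conserv}, the mass infected during the window is $w(q)-\hat k(q)$. An individual with $Q(v)\le q$ undergoes there an exposure of at least $w(q)-p(v)$. Thus
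\[
\hat y(q)B(w(q))+\hat k(q)\le w(q).
\]
Equality holds when $q$ is the last point at which $\theta$ takes the value $\theta(q)$. Indeed, those individuals then spend their whole budget in the window, and all others are protected throughout it. For $x\ge w(\infty)$ one has $S_0B'(x)\le S(\infty)\le1$. Hence $(\hat y(q),\hat k(q))$ satisfies \eqref{charact} at $x=w(q)$, and equals $(Y,K)(w(q))$ for $q>0$, and for $q=0$ by continuity.

Comparing \eqref{conserv} at time $\tau(q)$ with \eqref{outer} gives $\Theta(w(q))-\theta(q)=J-I_h$. The left side vanishes at $q=0$, so $w$ is a reduced solution with $J=I_h$. Let $Z(x):=\log(S_0/Y(x))$. As a function ${\cal I}$ of $X=\int_0^tI$, the prevalence is given by
\begin{equation}
\label{rebuild}
{\cal I}(Z(x))=\Theta(x)+K(x),\qquad{\cal I}(Z(x)+x)=\Theta(x),\qquad0\le x<w(\infty).
\end{equation}
Time is recovered from $dt=dX/{\cal I}(X)$, so $w$ determines $I$.

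\medskip

Conversely, take a reduced solution with $J=I_h$. Then $\Theta+K\ge I_0$, so that $K>0$ and $Z=0$ near $w(\infty)$. The windows $W(x):=[Z(x),Z(x)+x]$ are nested and exhaust $[0,w(\infty))$. By Lemma \ref{lemY}, \eqref{rebuild} defines a positive continuous function ${\cal I}$, which is at least $\Theta(x)$ on $W(x)$ and at most $\Theta(x)$ outside. With $dt=dX/{\cal I}$, the window $W(w(q))$ lasts $\int_0^{w(q)}dx/\Theta=q$.

If $p(v)$ is regular, protect $v$ exactly on $W(p(v))$. If $p(v)$ is inside a flat $[x_1,x_2]$, take $u=1$ on $W(x_1)$ and $u=0$ outside $W(x_2)$. On the interval $T:=W(x_2)\setminus W(x_1)$, where ${\cal I}$ is constant, require only that $\int_Tu\,dX=p(v)-x_1$. Any such strategy is a best response to ${\cal I}$. With $s=S_0\exp(-\int_0^X(1-u))$, one has $s(v,Z(x))=Y(\max(x,p(v)))$. For regular $x$, the mass infected in $W(x)$ is $YB=x-K(x)$.

We claim that the strategies on $T$ can be chosen so that the incidence $n:=-dS/dX$ equals $1$ there. In terms of $s$, the constraints are $0\le-\partial_Xs\le s$ with prescribed end values. The attainable functions $n$ thus form a convex, weakly compact subset of $L^2(T)$. Given $\varphi\in L^2(T)$, choose nested sets $T_r\subset T$ of measure $r$ on which $\varphi$ is largest, and protect each $v$ inside the flat on $T_{p(v)-x_1}$. Infections outside $T_r$ can only reduce those in $T_r$, so
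\[
\int_{T_r}n\,dX\le Y(x_1)\big(B(x_1+r)-B(x_1)\big)\le r,
\]
with equality for $T_r=T$. Integrating over the level sets of $\varphi$ gives $\int_T\varphi n\le\int_T\varphi$. No linear form therefore separates the constant $1$ from the attainable set, which proves the claim.

With this choice on every flat, the mass infected in $W(x)$ is $x-K(x)$ for all $x$. By \eqref{outer}, ${\cal I}+S+X=I_0+S_0$ at $X=Z(x)$, and hence also at $X=Z(x)+x$. Differentiating this identity gives \eqref{model}.
\end{proof}

\section{Existence and uniqueness of the equilibrium curve}
\label{secunique}

We begin by showing that the height determines the reduced solution. Let $m$ be the measure $dq+dF$ on $[0,\infty)$.

\begin{lem}
\label{lemshoot}
For every $M>0$ there is exactly one reduced solution of height $M$. The values $\theta(q)$ and $y(q)$ are Lipschitz in $M$, uniformly for $(M,q)$ in compact subsets of $(0,\infty)\times[0,\infty)$.
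\end{lem}

\begin{proof}
The nondecreasing $M$-Lipschitz functions $w$ with $w(0)=0$ form a convex set, compact for locally uniform convergence. Send $w$ to the solution of $d\tilde w/dq=\Theta(\tilde w)$, $\tilde w(0)=0$, where $\Theta$ is built from $w\circ Q$. The functions $B$, $Y$ and $K$ depend continuously on $w$ (at $x=0$, use the common Lipschitz bound), and so does $\Theta$ by \eqref{fubini}. The Schauder--Tychonoff theorem gives a fixed point.

For uniqueness, we show that $y(q)$ and $k(q)$ can be computed by freezing $\theta$ after $q$. Fix $q>0$. For numbers $w,\theta>0$ and $b\ge0$, let
\begin{gather*}
\tilde B(r):=be^{-r}+\int_0^re^{r'-r}F(q+r'/\theta)\,dr',\\
\tilde y:=\min\Big(S_0,\ \inf_{r\ge0}\frac{w+r}{\tilde B(r)}\Big),\qquad\tilde k:=\Big(\inf_{r\ge0}\big(w+r-S_0\tilde B(r)\big)\Big)_+ .
\end{gather*}
Suppose that $(w,b,\theta)$ are the values at $q$ of a reduced solution. Its concavity gives $\tilde B(r)\le B(w+r)$, with equality until $w+r$ reaches the first regular point. The characterization \eqref{charact}, which applies equally to $\tilde B$, gives $(\tilde y,\tilde k)=(y(q),k(q))$. Thus \eqref{inner} becomes
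\begin{equation}
\label{implicit}
\theta+H(w,b,\theta)=M+\int_{Q(v)<q}\pi(v)\,dv,\qquad H:=\tilde k+h(F(q-)\tilde y).
\end{equation}

The function $H$ is nondecreasing in $\theta$ and locally Lipschitz in $(w,b)$. Its Lipschitz constant depends only on $S_0$. This is clear for $\tilde k$. When $\tilde y<S_0$, a minimizing $r$ satisfies $\tilde y\tilde B'(r+)\le1$, whence $F(q)\tilde y-1\le w+r$. Almost everywhere along a segment in the $(w,b)$ plane, the second term of $H$ therefore varies by at most
\[
(F(q-)\tilde y-1)_+\,\frac{|dw|+\tilde y\,|db|}{w+r}\le|dw|+S_0|db| .
\]

Now take two reduced solutions and let $N(q):=\max_{[0,q]}|\theta_1-\theta_2|$. One has
\[
w(q)=\int_0^q\theta,\qquad b(q)=\int_{Q(v)\le q}\Big(1-\exp\Big(-\int_{Q(v)}^q\theta\Big)\Big)dv,
\]
so $|w_1-w_2|$ and $|b_1-b_2|$ are at most $\int_0^qN$. The same two formulas, applied to $\theta(\min(\cdot,q))$, produce the curve $(w+r,\tilde B(r))$. Multiplying $\theta$ by at most $\lambda\ge1$ multiplies $w$ and $b$ by at most $\lambda$. Hence
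\[
|\log(y_1(q)/y_2(q))|\le2\max_{[0,q]}|\log(\theta_1/\theta_2)|,
\]
and this extends to $q=0$ by continuity. On compact sets, \eqref{implicit} then yields
\[
N(q)\le|M_1-M_2|+C\int_{[0,q)}N\,dm .
\]
Gronwall's inequality for measures gives $N(q)\le|M_1-M_2|e^{C(q+1)}$.
\end{proof}

The next lemma is the key step.

\begin{lem}
\label{lemkey}
For every $q\ge0$, $y(q)$ is a nondecreasing function of the height $M$.
\end{lem}

\begin{proof}
By Lemma \ref{lemshoot} and Fubini's theorem, for almost every $M$ the derivatives
\[
\xi:=\partial_M\log\theta,\qquad\eta:=\partial_M\log y
\]
exist for $m$-almost every $q$, and they are locally bounded. Fix such an $M$. It suffices to show that $\eta\ge0$ $m$-almost everywhere. Where $y=S_0$ one has $\eta=0$. We thus work on the interval $[0,\bar q):=\{y<S_0\}$, at each point of which $k$ vanishes for all nearby heights.

Let ${\cal R}$ be the set of $q\in(0,\bar q)$ such that $w(q)$ is regular. Its complement in $(0,\bar q)$ is a union of {\em gaps} $(q_1,q_2)$, with $q_2\in{\cal R}$ and $q_1\in{\cal R}\cup\{0\}$. Indices $1$ and $2$ denote values at the ends of a gap, and primes denote derivatives with respect to $w$. We set $a=(Fy-1)_+$, $D=(F-b)y$ and $c=1-D$, so that \eqref{ac} holds on ${\cal R}$ with $x=w$.

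\medskip
{\em Step 1: linearization.} For $Q(v)\le q$, let $e_v:=w(q)-w(Q(v))$ and $\zeta_v:=\partial_Me_v=\int_{Q(v)}^q\xi\,dw$. Define
\[
\sigma:=y\int_{Q(v)\le q}\zeta_ve^{-e_v}dv=y\,\partial_Mb,\qquad E:=y\int_{Q(v)\le q}\zeta_v^2e^{-e_v}dv,\qquad V:=\partial_Mw-\sigma .
\]
These functions of $q$ are locally Lipschitz and vanish at $0$.

Let $q'\in{\cal R}$ with $q'\ge q$ and $y(q')=y(q)$. The quantity $w(q')-y(q)b(q')$ is nonnegative for all heights and vanishes at $M$. Hence $V(q')=w(q')\eta(q)$ whenever $\eta(q)$ exists. After a change on an $m$-null set, we thus have $\eta=V/w$ on ${\cal R}$, and $\eta=\eta_2$ on each gap (including the point $0$ if $q_1=0$).

Since $v\,y(Q(v))=1$ for at most one $v$, we can differentiate \eqref{inner}:
\begin{equation}
\label{Gamma}
\theta\xi+a\eta=\Gamma,\qquad\Gamma(q):=1+\int_{Q(v)\le q,\ \pi(v)>0}(y\eta)(Q(v))\,dv .
\end{equation}
We use this identity to define $\xi$ everywhere on $(0,\bar q)$. To the right of any point of ${\cal R}$ one has $d\Gamma=y\eta\,dF$. Put $L:=\Gamma/\theta$ and
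\[
\Psi:=2LV-E-\frac{aV^2}{w\theta}.
\]
This function is right-continuous, has locally bounded variation, and tends to $0$ at $0$. On ${\cal R}$ one has $L-\xi=a\eta/\theta$, and therefore
\begin{equation}
\label{Psi}
\Psi=2\xi V-E+\frac{wa\eta^2}{\theta}=\frac{w\theta}{a}(L^2-\xi^2)-E .
\end{equation}
We shall prove that
\begin{equation}
\label{cone}
|\xi|<L\quad\text{on }{\cal R}.
\end{equation}
This implies $\eta>0$ on ${\cal R}$, and hence on the gaps.

\medskip
{\em Step 2: $\Psi$ does not decrease across a gap.} On $(q_1,q_2]$ the functions $y,\theta,\eta$ are constant and $d\Gamma=\eta\,da$, so $\xi=\xi_2$ is constant too. There one has $\sigma'=D\xi-\sigma$, $E'=2\xi\sigma-E$ and $(w-yb)'=1-D$. It follows that $(V-\xi_2(w-yb))'=\sigma$. Since $w-yb$ vanishes at both ends,
\begin{equation}
\label{gap}
V_2-V_1=\int_{q_1}^{q_2}\sigma\,dw,\qquad(2\xi_2V_2-E_2)-(2\xi_2V_1-E_1)=\int_{q_1}^{q_2}E\,dw\ge0 .
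\end{equation}
If $q_1>0$, letting $q\downarrow q_1$ in \eqref{Gamma} gives
\begin{equation}
\label{jump}
\xi_2+a_1\eta_2/\theta=L_1=\xi_1+a_1\eta_1/\theta .
\end{equation}
From \eqref{Psi}, \eqref{gap}, \eqref{jump} and $w_2a_2\ge w_1a_1$, we obtain
\[
\Psi_2-\Psi_1\ge2(\xi_2-\xi_1)w_1\eta_1+\frac{w_1a_1}{\theta}(\eta_2^2-\eta_1^2)=\frac{w_1a_1}{\theta}(\eta_2-\eta_1)^2\ge0 .
\]

\medskip
{\em Step 3: variation of $\Psi$ outside the gaps.} Outside the intervals $(q_1,q_2]$, Lemma \ref{lemY}(iii) gives, almost everywhere and in the sense of measures respectively,
\[
\theta'=-\frac{ac}{w},\quad V'=c\xi+\frac{a\sigma}{w},\quad E'=2\xi\sigma-\frac{aE}{w},\qquad da=\frac{(1+a)c}{w}\,dw+y\,dF .
\]
The function $\Psi$ is affine in $(\Gamma,a)$ with locally Lipschitz coefficients. On this set the product rule therefore gives $d\Psi=(yw\eta^2/\theta)\,dF+\Lambda\,dw$, where
\begin{align*}
\Lambda&=\frac{2acL\eta}{\theta}+2\xi V'-E'-\frac{((1+a)c-a)\eta^2}{\theta}-\frac{a^2c\eta^2}{\theta^2}\\
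&=c(L^2+\xi^2)-\frac{2c\xi\sigma}{w}+\frac{aE}{w}-\frac{c-aD}{a}\,\eta\,(L-\xi).
\end{align*}

Let $q\in{\cal R}$, and suppose that $|\xi|<L$ on ${\cal R}\cap(0,q]$. Then $\eta>0$ on $(0,q]$, so $L$ is positive and nondecreasing there, and $|\xi|\le L(q)$ on $(0,q]$. Thus $|\zeta_v|\le L(q)e_v$. Using $e_v\le w$ and $e_ve^{-e_v}\le1-e^{-e_v}$, we get on $(0,q]$
\[
|\sigma|\le L(q)\,wD\qquad\text{and}\qquad|\sigma|\le L(q)\,yb\le L(q)\,w .
\]
Hence $V'\le L(q)w$ outside the gaps. Together with \eqref{gap}, this gives $V\le Lw^2/2$ at $q$, that is $\eta\le Lw/2$.

At $q$, the first two terms of the last expression of $\Lambda$ add up to at least $c(L^2+\xi^2-2DL|\xi|)\ge c^2(L^2+\xi^2)$. The third is nonnegative, and $(c-aD)\eta/a\le\frac34c^2L$ by \eqref{ac}. We conclude that
\begin{equation}
\label{Lambda}
\Lambda\ge c^2\Big(L^2+\xi^2-\tfrac34L(L-\xi)\Big)\ge\tfrac{7}{64}\,c^2L^2 .
\end{equation}

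\medskip
{\em Step 4: the first points of ${\cal R}$.} We show that $0<\xi<L$ and $\Psi>0$ on a nonempty initial portion of ${\cal R}$.

If there is a gap $(0,q_2)$, then $\Gamma=1+a\eta$ and $\xi=1/M$ on $(0,q_2]$. So $\sigma\ge0$ there, and $\sigma>0$ near $q_2$ because $b_2>0$. By \eqref{gap} and \eqref{Psi}, $\eta_2>0$ and $\Psi_2>0$.

Otherwise ${\cal R}$ accumulates at $0$. Since $a\le w$ on ${\cal R}$ and $|\Gamma-1|\le Ca$, one has $\xi\to1/M$ as $q\to0$. Moreover $y$ is not constant on any interval $(0,q)$, so $c>0$ on a subset of ${\cal R}\cap(0,q)$ of positive measure. The formula for $V'$ and \eqref{gap} then give $V>0$, hence $0<\xi<L$, on ${\cal R}$ near $0$. Step 2 and \eqref{Lambda} give $\Psi>0$ at these points.

\medskip
{\em Step 5: conclusion.} Suppose that \eqref{cone} fails. By right-continuity along ${\cal R}$, it fails at a first point $q^\star\in{\cal R}$. Steps 2 to 4 show that $\Psi>0$ on ${\cal R}\cap(0,q^\star]$. By \eqref{Psi}, $|\xi|<|L|$ at $q^\star$. The failure thus means that $L<0$ and $\eta<0$ at $q^\star$.

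The function $\eta$ is continuous on ${\cal R}$ and positive on ${\cal R}\cap(0,q^\star)$. Hence $q^\star$ is the end $q_2$ of a gap with $q_1>0$. By \eqref{jump}, $\xi_2>L_1>0$, and \eqref{gap} gives
\[
2\xi_2V_2\ge2\xi_2V_1-E_1\ge2L_1V_1-E_1\ge\Psi_1>0 .
\]
This contradicts $V_2=w_2\eta_2<0$.
\end{proof}

Our main result follows.

\begin{prop}
\label{propmain}
Under Assumption \ref{assum}, for every distribution of finite budgets, an equilibrium exists and all equilibria have the same $S(\cdot)$ and $I(\cdot)$. Their peak is the only height $M$ whose reduced solution satisfies $J=I_h$.
\end{prop}

\begin{proof}
By Lemmas \ref{lemshoot} and \ref{lemkey}, the function
\[
J(M)=M+\int_0^1\big(y(Q(v))-1/v\big)_+dv
\]
is continuous and strictly increasing. It satisfies $J(I_0)\le I_0+h(S_0)=I_h\le J(I_h)$, so it takes the value $I_h$ exactly once. Proposition \ref{propreduction} gives the statement for $I$, and \eqref{conserv} gives it for $S$.
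\end{proof}

\section{Optimal distribution of the budget}
\label{secbest}

The statements of this section are in the original units. When the budgets are not too dispersed, the equilibrium is explicit.

\begin{prop}
\label{propplateau}
Suppose that $0<\sup Q<\infty$ and $\inf Q\ge(1-S_h/S_0)\sup Q$. Let $M$ be the positive solution of
\begin{equation}
\label{cumulant}
M+S_h\log\int_0^1e^{\beta MQ(v)}dv=I_h .
\end{equation}
If $M\ge I_0$, the equilibrium curve is the NSN curve of level $M$.
\end{prop}

\begin{proof}
Write $\bar S=\bar S(M)$ and $p=MQ$. It suffices to check that
\begin{equation}
\label{test}
p\le\bar S-1,\qquad\bar SB(x)\le x\ \text{ for all }x\ge0,\ \text{ with equality at }x=\bar S-1 .
\end{equation}
Indeed, \eqref{charact} then gives $Y=\bar S$, $K=0$ and $\Theta=M$ on $[0,\bar S-1]$. So $p$ comes from a reduced solution with $J=M+h(\bar S)=I_h$. In the corresponding equilibrium, all protection takes place on a plateau of level $M$ and duration $(\bar S-1)/M$. This is the NSN curve.

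Let $p_-$ and $p_+$ be the infimum and supremum of $p$. Since $1<\bar S\le S_0$, one has $p_-\ge(1-1/\bar S)p_+$. Equation \eqref{cumulant} reads $\log\int_0^1e^p\,dv=h(\bar S)$. Comparing derivatives shows that
\begin{equation}
\label{hbounds}
\frac{(A-1)^2}{2A}<h(A)<\frac{(A-1)^2}{A},\qquad A>1 .
\end{equation}
Thus $p_-\le h(\bar S)$ implies $p_+\le\bar S-1$. For $x\le p_+$ one has $B(x)\le(x-p_-)_+\le x/\bar S$. For $x\ge p_+$ one has $\bar SB(x)=\bar S-e^{\bar S-1-x}\le x$, with equality at $x=\bar S-1$.
\end{proof}

\begin{coro}
\label{coroequal}
If all individuals have the same budget $Q$, the peak of every equilibrium is the optimal value \eqref{MRvalue}. When $I_0(1+\gamma Q)\le I_h$, the equilibrium curve is the optimal NSN curve.
\end{coro}

\begin{proof}
The case $Q=0$ is trivial. For $Q>0$, \eqref{cumulant} reads $M(1+Q)=I_h$, which settles the case $I_0(1+Q)\le I_h$. In the remaining case, suppose that the peak $M$ exceeds $I_0$. Since $I$ decreases whenever it is above the common threshold, this threshold is $M$. At the last time when $I=M$, one therefore has $S=S_0\exp(MQ-\int_0^tI)$. Then \eqref{conserv} gives $M(1+Q)=I_h-(S-1-\log S)\le I_h$, a contradiction.
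\end{proof}

By Jensen's inequality, \eqref{cumulant} shows that a small dispersion of the budgets around their mean lowers the peak. We now optimize over all distributions.

\begin{prop}
\label{propbest}
Let $0<\gamma\bar Q<(S_0-S_h)^2/(2S_0I_0)$, and let $M^\circ\in(I_0,I_h)$ be the unique solution of
\begin{equation}
\label{Mcirc}
\gamma\bar Q\,M=\frac{(\bar S(M)-S_h)^2}{2\bar S(M)} .
\end{equation}
For every distribution of budgets with mean $\bar Q$, the equilibrium peak is at least $M^\circ$. Equality holds if and only if
\begin{equation}
\label{Qcirc}
Q(v)=\frac{(v\bar S(M^\circ)-S_h)_+}{\gamma M^\circ}\quad\text{for almost every }v,
\end{equation}
and the equilibrium curve is then the NSN curve of level $M^\circ$. Moreover,
\begin{equation}
\label{two}
\frac{I_h}{1+2\gamma\bar Q}<M^\circ<\frac{I_h}{1+\gamma\bar Q},
\end{equation}
and $2$ cannot be replaced by a smaller constant independent of the parameters.
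\end{prop}

\begin{proof}
Consider an equilibrium with peak $M$ and avoided exposures $p$, and let $\bar S=\bar S(M)$. We prove that
\begin{equation}
\label{chain}
M\bar Q\ \ge\ \int_0^1p\,dv\ \ge\ \int_0^1v\,\pi(v)\,dv\ \ge\ \frac{(\bar S-1)^2}{2\bar S}.
\end{equation}
The left side of \eqref{Mcirc} increases with $M$ and the right side decreases, so this gives $M\ge M^\circ$. The first inequality follows from $p\le MQ$.

For the second one, we may replace $S_0$ by $+\infty$ in the definition of $Y$ and take $K=0$. This can only increase $\pi$, and parts (ii) and (iii) of Lemma \ref{lemY} remain valid. If $x=p(v)$ belongs to no flat, then $vY(x)-1\le\Phi(x)Y(x)-1\le x$ by \eqref{ac} (for $x=0$, pass to the limit along regular points). Thus $v\pi(v)\le p(v)$.

Now let $[x_1,x_2]$ be a flat, with $v_1=\Phi(x_1-)$ and $v_2=\Phi(x_2)$. On it, $Y$ is constant and $YB\le x$, with equality at both ends. Since $\Phi=B+B'$,
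\begin{equation}
\label{flatineq}
\int_{v_1}^{v_2}p\,dv=x_2v_2-x_1v_1-\int_{x_1}^{x_2}\Phi\,dx\ge g(x_2,v_2)-g(x_1,v_1),\qquad g(x,v):=xv-\frac{x+x^2/2}{Y}.
\end{equation}
The left derivative of $x-YB$ at $x_2$ is nonpositive, so $c\le0$ at $x_2$. By \eqref{ac}, $c=0$ and $x_2=v_2Y-1$. For $x\ge0$ one has $g(x,v)\le(vY-1)_+^2/(2Y)$, with equality at $(x_2,v_2)$. The right side of \eqref{flatineq} is therefore at least $\int_{v_1}^{v_2}(vY-1)_+dv$. Summing over the flats, which are disjoint, gives the second inequality.

For the third one, $J=I_h$ means that $\pi(v)-(\bar S-1/v)_+$ has integral zero. Since $Y(p(v))$ is nondecreasing, this difference is nonpositive before some $v^\star$ and nonnegative after it. Multiplying by $v-v^\star$ and integrating gives
\[
\int_0^1v\pi(v)\,dv\ge\int_0^1(v\bar S-1)_+dv=\frac{(\bar S-1)^2}{2\bar S}.
\]

Suppose that $M=M^\circ$. Then $1<\bar S<S_0$ and \eqref{chain} consists of equalities. So $p=MQ$ almost everywhere, and $Y(p(v))=\bar S$ for almost every $v>1/\bar S$. If $Y(0)<\bar S$, there would be a regular $x>0$ with $Y(x)<\bar S$ and $\Phi(x)>1/Y(x)>1/\bar S$, which is incompatible with this. Hence $p$ takes its values in one flat $[0,x_2]$, on which $Y=\bar S$. Equality in \eqref{flatineq} forces $B=x/\bar S$ there, so $\Phi=(1+x)/\bar S$. This is \eqref{Qcirc}.

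Conversely, \eqref{Qcirc} has mean $\bar Q$ by \eqref{Mcirc}. For $p=M^\circ Q$ one has $\bar SB(x)=x$ on $[0,\bar S-1]$ and $\bar SB(x)=\bar S-e^{\bar S-1-x}$ beyond, so \eqref{test} holds.

Finally, \eqref{hbounds} and \eqref{Mcirc} give $\bar QM^\circ<h(\bar S)=I_h-M^\circ<2\bar QM^\circ$, which is \eqref{two}. When $\beta\to\infty$ with the other original parameters fixed, the normalized value of $\bar S$ tends to infinity, and $h(\bar S)/(\bar QM^\circ)=2\bar Sh(\bar S)/(\bar S-1)^2$ tends to $2$.
\end{proof}

\section{Numerical illustrations and discussion}
\label{secdiscussion}

We take the values used in \cite{MR}: $\beta=0.21$, $\gamma=0.07$, $I_0=10^{-6}$, $S_0=1-I_0$, and a mean budget of $28$ days. The uncontrolled peak is $I_h\simeq0.300$. Table \ref{table} is obtained from \eqref{cumulant} and \eqref{Mcirc}. The best distribution lowers the peak by about $17\%$ compared with the best common control, for the same total budget and without prescribing any timing.

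\begin{table}[ht!]
\begin{center}
\begin{tabular}{l|c|c}
budgets (days) & equilibrium peak & plateau (days)\\
\hline\hline
$28$ for everyone & $0.1015$ & $71$\\
$23$ for one half, $33$ for the other & $0.1009$ & $72$\\
$0$ for $38\%$, uniform on $[0,91]$ for the others & $0.0842$ & $91$
\end{tabular}
\caption{Three distributions of the same mean budget (rounded values). The last one is optimal.}
\label{table}
\end{center}
\end{table}

The agreement in Corollary \ref{coroequal} has a simple explanation. A common control lowers $I+S-S_h\log S$ at the rate $\gamma uI$, and it lowers the exposure of its user at the rate $\beta uI$. The planner and the individual thus value a day of protection in proportion to the same quantity. Unequal budgets do better because they concentrate protection on people who are more likely to be still susceptible. The price is an unequal risk of infection.

Uniqueness concerns the epidemic curve and not the strategies, since individuals may share a plateau in several ways. Proposition \ref{propbest} compares equilibria only, and gives no bound for a planner who could dictate a separate schedule to each person. Finally, the proofs use that protection acts on susceptibility alone and that there is no latent period. We do not know whether the equilibrium curve remains unique without these two hypotheses.

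\end{document}
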